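# Scale-free $H_\infty$ Almost Output Synchronization of Heterogeneous Multi-agent Systems with Mismatched Information Exchange: A Sharp $1/N$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-free collaborative protocols for $H_\infty$ almost output synchronization exchange protocol states using exactly the weights with which relative outputs are measured. This paper determines how far that assumption can be relaxed. We consider linear time-invariant protocols, arbitrary weighted directed graphs with a spanning tree, and introspective right-invertible agents drawn from a finite set of models, with unknown disturbance matrices. Let the two weights of each link differ by a factor of at most $e^{\delta_N}$ in networks of $N$ agents. The problem is solvable if and only if $\delta_N=O(1/N)$ or the models satisfy an explicit rank condition. Under the rank condition, the two graphs may be unrelated. If both conditions fail, no protocol order or message dimension suffices. For regulation to steps and sinusoids, $\delta_N=O(1/N)$ is again sufficient, and it is necessary as soon as one model has $CB=0$.

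## 1 Introduction

Output synchronization of a heterogeneous multi-agent system (MAS) asks agents with different dynamics to agree on one output trajectory [2]. Agents that measure part of their own state are called introspective, and they can use this measurement to reshape their dynamics [3]. When disturbances act, $H_\infty$ almost synchronization asks in addition that their effect on the disagreement can be made arbitrarily small [4].

Nojavanzadeh, Liu, Saberi and Stoorvogel [1] solved this problem for introspective right-invertible agents with a scale-free protocol, that is, one designed without knowledge of the graph or the number of agents. As in [5], neighbors exchange protocol states. The proof uses a cancellation which requires that the exchanged states and the measured outputs be combined with the same weights. When one signal comes from sensors and the other from a data link, this holds only approximately.

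Three lines of earlier work bear on this assumption:

1. Other scale-free designs.
2. Limits of protocols without information exchange.
3. Robustness to network perturbations.

In the first line, the linear collaborative designs in [6, 7] also use a single set of weights. More recent work obtains a prescribed level of coherence with adaptive, hence nonlinear, protocols [8].

In the second line, Liu, Saberi and Stoorvogel [9] showed that relative degree one is necessary for a linear scale-free design without exchange. Their necessity result concerns identical, non-introspective, single-input single-output agents that are not asymptotically stable. It is the closest impossibility result known to us, and it does not apply to collaborative protocols.

In the third line, uncertain weights are studied in [10] and phase conditions on agents and edges in [11]. Tegling, Bamieh and Sandberg [12] observed that slight asymmetry destabilizes second-order consensus on long rings. Barkai and Morărescu [13] showed that small transmission delays can destroy periodic agreement trajectories. These works treat prescribed coupling structures.

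In this paper we consider all linear time-invariant protocols of the form used in [1], over the same class of graphs, and find exactly how much weight mismatch can be tolerated. Let $h$ be the dimension spanned by the output directions hidden from the local measurements. Let $r$ be the least number of output directions of relative degree one among the models.

- If $h\le r$, any mismatch can be tolerated.
- If $h>r$, then for every $c$ one design tolerates mismatch $c/N$ for all $N$, and no design tolerates more than $O(1/N)$.

Thus, under any fixed positive tolerance, information exchange does not enlarge the class of agents for which the problem is solvable.

Several ingredients are borrowed. The nearly symmetric ring appears in [12], and the high-gain argument is a multivariable root-locus argument in the spirit of [9]. Lemma 1 adapts the convex-polygon method of Dmitriev and Dynkin [14] to complex weights. The designs use internal model control [15] and the classical devices of mid-ranging and staggered lags.

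### Notations and Background

The imaginary unit is $\jmath$, and $A^+$ is the pseudoinverse of $A$. A transfer matrix is *stable* if it is proper and has no poles in $\operatorname{Re}s\ge0$. For a transfer matrix $\Phi$ and a signal $f$, we write $\Phi f$ for the response to $f$. The notation $f\doteq f'$ means that $f-f'$ decays exponentially and is a linear function of the initial states alone. Kronecker products with identity matrices are suppressed.

In a weighted graph, $a_{ij}>0$ denotes an edge from $j$ to $i$. The Laplacian is given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. Put $\Pi=(I\ \ {-\mathbf 1})$. If $\mathbf 1$ is an eigenvector of $M$, define $\tilde M$ by $\Pi M=\tilde M\Pi$; it carries the remaining eigenvalues of $M$. We use three standard facts.

- If the graph has a directed spanning tree, the eigenvalues of $\tilde L$ have positive real parts.
- If $J$ is the diagonal indicator matrix of a node set from which every node is reachable, the eigenvalues of $L+J$ have positive real parts.
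- For arbitrary complex weights, deleting row and column $i$ of $L$ leaves a matrix whose determinant is the sum, over spanning trees rooted at $i$, of the products of their edge weights (the matrix-tree theorem [16]).

## 2 Problem formulation

The MAS consists of $N\ge2$ agents
$$
\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad z_i=C_i^mx_i, \tag{1}
$$
where $\omega_i$ is a disturbance and $z_i$ is the local measurement. Each *model* $(A_i,B_i,C_i,C_i^m)$ belongs to a given finite set $\mathcal M$. As in [1], the matrices $E_i$ are arbitrary and are not used in the design.

Agent $i$ receives
$$
\zeta_i=\sum_j a_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_j\hat a_{ij}(\xi_i-\xi_j), \tag{2}
$$
where $\xi_j$ is the message of agent $j$. The two sets of weights define a sensing graph with Laplacian $L$ and an exchange graph with Laplacian $\hat L$.

**Definition 1.** The two graphs have *mismatch at most* $\delta$ if $e^{-\delta}a_{ij}\le\hat a_{ij}\le e^{\delta}a_{ij}$ for all $i,j$.

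A *protocol* assigns to each model a time-invariant controller
$$
\begin{aligned}
\dot x_{c,i}&=A_cx_{c,i}+B_c\zeta_i+C_c\hat\zeta_i+D_cz_i,\qquad \xi_i=M_cx_{c,i},\\
u_i&=E_cx_{c,i}+F_c\zeta_i+G_c\hat\zeta_i+H_cz_i,
\end{aligned}\tag{3}
$$
which is run by all agents with that model. The order and the message dimension are unrestricted.

Fix tolerances $\delta_N\in[0,\infty)$ for $N\ge2$. The choice $\delta_N\equiv0$ is the setting of [1].

**Problem 1.** Find $\varepsilon^*>0$ and protocols indexed by $\varepsilon\in(0,\varepsilon^*]$ with the following properties. For every $N$, all models and matrices $E_i$, every sensing graph with a directed spanning tree, and every exchange graph with mismatch at most $\delta_N$:

- (a) if $\omega=0$, then $y_i-y_j\to0$ for all $i,j$, all initial states and all $\varepsilon\in(0,\varepsilon^*]$;
- (b) the $H_\infty$ norm from $\omega$ to each $y_i-y_j$ tends to zero as $\varepsilon\to0$.

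For the regulated problem, a reference is generated by $\dot x_r=A_rx_r$, $y_r=C_rx_r$. Let $\iota_i\in\{0,1\}$ indicate a root set from which every node is reachable, and put $J=\operatorname{diag}\{\iota_i\}$. The signal $\zeta_i$ in (3) is replaced by $\bar\zeta_i=\zeta_i+\iota_i(y_i-y_r)$, and the controller may depend on $\iota_i$.

**Problem 2.** Achieve (a) and (b), with $y_i-y_r$ in place of $y_i-y_j$, for all such sensing graphs and root sets and all exchange graphs with mismatch at most $\delta_N$.

**Assumption 1.** For each model, $(A,B)$ is stabilizable, $(C,A)$ and $(C^m,A)$ are detectable, and $(C,A,B)$ is right-invertible.

**Assumption 2.** The pair $(C_r,A_r)$ is observable and the eigenvalues of $A_r$ satisfy $\operatorname{Re}s\le0$. At least one lies on the imaginary axis, and all those on the axis are semisimple.

The results depend on the models only through
$$
\mathcal H=\sum_{\mathcal M}C\ker C^m,\qquad h=\dim\mathcal H,\qquad r=\min_{\mathcal M}\operatorname{rank}CB .
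$$

## 3 Scale-free $H_\infty$ almost output synchronization

We give two designs, which share their first two steps.

**Step I: generating the target trajectory.** Choose any $(C_d,A_d)$ with the eigenvalues of $A_d$ in $\operatorname{Re}s\le0$. Each agent runs and transmits
$$
\dot\chi_i=A_d\chi_i-\sum_j\hat a_{ij}(\chi_i-\chi_j).
$$
Since $\chi(t)=(e^{-\hat Lt}\otimes e^{A_dt})\chi(0)$, there is a $\chi_0$ such that $\chi_i-e^{A_dt}\chi_0\to0$ for all $i$. Every $\chi_0$ can occur. Put $y_d=C_de^{A_dt}\chi_0$.

**Step II: designing precompensators.** Choose $F_i,H_i$ such that $A_i+B_iF_i$ and $A_i-H_iC_i^m$ are Hurwitz, and set
$$
\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+H_i(z_i-C_i^m\hat x_i),\qquad u_i=F_i\hat x_i+v_i,\\
\dot x_i^o&=(A_i+B_iF_i)x_i^o+B_iv_i,\qquad y_i^o=C_ix_i^o .
\end{aligned}
$$
The differences $x_i-\hat x_i$ and $x_i-x_i^o$ obey a Hurwitz system driven by $\omega_i$ alone. Define
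$$
d_i=C_i(x_i-x_i^o),\qquad \hat d_i=C_i(C_i^m)^+(z_i-C_i^mx_i^o).
$$
Then $y_i=y_i^o+d_i$, the agent knows $\hat d_i$, and $d_i-\hat d_i\in\mathcal H$. The transfer matrices from $\omega_i$ to $d_i$ and $\hat d_i$ are stable and strictly proper.

The stable matrix $P_i(s)=C_i(sI-A_i-B_iF_i)^{-1}B_i$ has a rational right inverse. Fix $n\ge1$ such that $s^{-n}$ times this inverse is proper for every model. Call a stable $\Phi$ *attainable* if $\Phi=P_iK$ with $K$ proper. Every stable $\Phi=O(s^{-n})$ is attainable.

If $\Phi$ is attainable and $f$ is available to the agent, let $v_i$ be the output of a minimal realization of $K$ with input $f$. Then $y_i^o\doteq\Phi f$. To see that the free response decays, steer $K$ from rest to its initial state by an input supported in $[-1,0]$. The subsequent output of the cascade decays because $\Phi$ is stable. It differs from the free response in question by a free response of the Hurwitz realization of $P_i$.

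A protocol can therefore be specified by prescribing $y_i^o$. Both designs use
$$
g_i=(s+1)^{-n}C_d(I+A_d)^n\chi_i,
$$
which satisfies $g_i-y_d\to0$ and is unaffected by $\omega$.

**Step III: designing the network protocols.** Suppose first that $h\le r$. Let the columns of $U$ be a basis of $\mathcal H$. For a generic $\Lambda\in\mathbb R^{h\times p}$, the matrices $\Lambda U$ and all $\Lambda C_iB_i$ have rank $h$. Normalize $\Lambda$ so that $\Lambda U=I$, and choose $R_i$ with $\Lambda C_iB_iR_i=I$.

Expand the proper matrix $V_i^0=P_iR_i(\Lambda P_iR_i)^{-1}$ at infinity in powers of $(s+1)^{-1}$. Let $V_i$ consist of the terms of order $0,\dots,n-1$. Then $V_i$ is stable and $\Lambda V_i=I$. Moreover $V_i/(s+1)$ is attainable, because $[(s+1)\Lambda P_iR_i]^{-1}$ is proper and $V_i-V_i^0=O(s^{-n})$.

> **Protocol A.** With $Q=(1+\varepsilon s)^{-n}$ and $\xi_i=\chi_i$, set
> $$\eta_i=\frac{1}{\varepsilon(s+1)}\Lambda\zeta_i,\qquad y_i^o\doteq g_i-Q\hat d_i-[QU+(1-Q)V_i]\eta_i. \tag{4}$$
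> If $h=0$, omit $\eta_i$.

The map from $(\chi_i,\hat d_i,\zeta_i)$ to $y_i^o$ in (4) is attainable.

Suppose next that $N\delta_N\le c$ for all $N$. Choose an integer $k\ge12(n+1)e^c$ and let
$$
Q(s)=\frac1k\sum_{l=0}^{k-1}(1+2^l\varepsilon s)^{-n}. \tag{5}
$$

> **Protocol B.** With a Hurwitz realization of (5) and $\xi_i=(\chi_i,\psi_i)$, set
> $$\varepsilon^2\dot\eta_i=-\varepsilon\eta_i+\zeta_i-\sum_j\hat a_{ij}(\psi_i-\psi_j),\qquad \psi_i=(1-Q)\eta_i,\qquad y_i^o\doteq g_i-Q\eta_i. \tag{6}$$

Both protocols have the form (3), with order bounded independently of $\varepsilon$.

**Theorem 1.** *Under Assumption 1, Problem 1 is solvable if and only if*
$$
h\le r\qquad\text{or}\qquad\sup_N N\delta_N<\infty .
$$
*In detail:*

1. *If $h\le r$, Protocol A achieves (a) and (b) for any sensing and exchange graphs that each contain a directed spanning tree.*
2. *If $N\delta_N\le c$ for all $N$, Protocol B solves Problem 1.*
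3. *If $h>r$ and $\sup_NN\delta_N=\infty$, there are $\gamma_0>0$ and finitely many admissible networks with the following property. Every protocol that synchronizes all admissible networks has, on one of these, an $H_\infty$ norm of at least $\gamma_0$ from $\omega$ to some $y_i-y_j$.*

*In items 1 and 2 one can take $\varepsilon^*=1$. Moreover $y_i-y_d\to0$ when $\omega=0$, and the norm in (b) is $O(\varepsilon)$ on each fixed network.*

The proof uses two lemmas. The first concerns Laplacians with complex weights. Let $D(Q)$ be the distance from $Q\in\mathbb C$ to $[0,1]$, and define the closed set
$$
\mathcal K=\{(\mu,Q):\ \operatorname{Re}\mu\ge0,\ \ D(Q)\le e^{-c},\ \ |\mu|D(Q)\le e^{-c}\operatorname{Re}\mu\}.
$$

**Lemma 1.** *Let the mismatch be at most $c/N$, and put $M=\mu I+QL+(1-Q)\hat L$. If the sensing graph has a directed spanning tree, then $\tilde M$ is invertible on $\mathcal K$, with bounded inverse. If every node is reachable from the root set, the same holds for $M+J$.*

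*Proof.* Put $\kappa=\pi/2-|\arg\mu|$, with $\kappa=\pi/2$ if $\mu=0$. Choose $\tau\in[0,1]$ with $|Q-\tau|\le e^{-c}\sin\kappa$. The matrix $M-\mu I$ is the Laplacian with weights
$$
w_{ij}=a^\tau_{ij}+(Q-\tau)(a_{ij}-\hat a_{ij}),\qquad a_{ij}^\tau=\tau a_{ij}+(1-\tau)\hat a_{ij}.
$$
We have $|a_{ij}-\hat a_{ij}|\le(e^{c/N}-1)a_{ij}^\tau\le e^ca_{ij}^\tau/N$. Hence
$$
|w_{ij}-a^\tau_{ij}|\le a^\tau_{ij}\frac{\sin\kappa}{N}\le a^\tau_{ij}\sin\frac\kappa N .
$$
On every edge, therefore, $w_{ij}\ne0$ and $|\arg w_{ij}|\le\kappa/N$.

If $\kappa=0$, the weights are positive and invertibility follows from the standard eigenvalue facts.

If $\mu=0$, use the matrix-tree theorem. The determinant of $\tilde M$ is the sum of the principal minors of $M$ of order $N-1$. The matrix $M+J$ is a principal submatrix of the Laplacian obtained by adding a node with unit edges to the roots. Each determinant is thus a nonempty sum of products of at most $N-1$ weights $w_{ij}$. Every such product has positive real part.

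Now let $\mu\ne0$ and $\kappa>0$. It suffices to exclude a nonzero solution of
$$
\mu_ix_i+\sum_jw_{ij}(x_i-x_j)=0,\qquad i=1,\dots,N, \tag{7}
$$
where $\mu_i$ is $\mu$ or $\mu+\iota_i$. In both cases $\mu_i\ne0$ and $|\arg\mu_i|\le\pi/2-\kappa$.

Scale $x$ so that an entry of largest modulus equals $1$. Let $I_i$ be the set of $\alpha\in(-\kappa,\kappa)$ such that
$$
\operatorname{Re}\big(e^{-\jmath\alpha}(x_i-x_j)\big)\ge0\quad\text{for all }j. \tag{8}
$$
These conditions are affine in $\tan\alpha$, so each $I_i$ is an interval. The $N$ intervals cover $(-\kappa,\kappa)$, so some $I_i$ has length at least $2\kappa/N$. Let $\alpha$ be its midpoint. Then (8) holds at all angles within $\kappa/N$ of $\alpha$, which gives
$$
\operatorname{Re}\big(e^{-\jmath\alpha}w_{ij}(x_i-x_j)\big)\ge0\quad\text{for all }j.
$$
Comparison with the entry $1$ in (8) gives $\operatorname{Re}(e^{-\jmath\alpha}x_i)\ge\cos\alpha>0$. As $|x_i|\le1$, it follows that $|\arg(e^{-\jmath\alpha}x_i)|\le|\alpha|<\kappa$. Hence $\operatorname{Re}(e^{-\jmath\alpha}\mu_ix_i)>0$, contradicting row $i$ of (7).

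Finally, the inverses are continuous on the closed set $\mathcal K$, on which $Q$ is bounded, and they tend to zero as $|\mu|\to\infty$. They are therefore bounded. ∎

The second lemma applies to every protocol. With $\omega=0$, an agent and its controller (3) form a system
$$
\dot X=\mathcal AX+\mathcal B_1\zeta+\mathcal B_2\hat\zeta,\qquad y=\mathcal C_1X,\qquad \xi=\mathcal C_2X,
$$
in which $\mathcal C_1\mathcal B_1=CBF_c$. Define
$$
G(s,\hat\lambda)=-\mathcal C_1(sI-\mathcal A-\hat\lambda\mathcal B_2\mathcal C_2)^{-1}\mathcal B_1 .
$$

**Lemma 2.** *Suppose that, for some $\hat\lambda>0$, the degree in $\lambda$ of $\det(I+\lambda G(s,\hat\lambda))$ exceeds $\operatorname{rank}CBF_c$. Then for all large $N$ there is a ring of $N$ copies of this agent, with mismatch $O(1/N)$, on which the output differences grow exponentially for some initial state. This also holds in the regulated setting when all agents are roots and $y_r=0$.*

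*Proof.* Put $\lambda_0=\hat\lambda$, or $\lambda_0=\hat\lambda+1$ in the regulated setting. Write
$$
\det(I+\lambda G(s,\hat\lambda))=\sum_{l=0}^{d}f_l(s)\lambda^l,\qquad f_0=1,\quad f_d\not\equiv0 .
$$
For the nonzero coefficients, let $f_l(s)\sim c_ls^{-n_l}$ at infinity. The limit of $s^df_d(s)$ is the sum of the principal minors of order $d$ of $-CBF_c$, which is zero. Hence $n_d>d$, and
$$
\alpha:=\max_{l<d,\ f_l\not\equiv0}\frac{n_d-n_l}{d-l}\ge\frac{n_d}{d}>1 .
$$
With $b=n_d-\alpha d$, we have $n_l-\alpha l\ge b$ for all $l$. Equality holds for $l=d$ and for at least one other index. Let $\varphi(w)$ be the sum of $c_lw^l$ over the indices with equality. It has a root $w_0\ne0$.

Substitute $s=R\sigma$ and $\lambda=\lambda_0\pm\jmath R^\alpha$. As $R\to\infty$,
$$
R^b\det(I+\lambda G(s,\hat\lambda))\to\sigma^{-b}\varphi(\pm\jmath\sigma^{-\alpha})
$$
locally uniformly in $\operatorname{Re}\sigma>0$. One of the numbers $\pm w_0/\jmath$ has argument in $[-\pi/2,\pi/2]$. Since $\alpha>1$, it equals $\sigma^{-\alpha}$ for some $\sigma$ with $\operatorname{Re}\sigma>0$.

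Fix a large $R$. By Hurwitz's theorem we obtain $\lambda=\lambda_0+\jmath\beta$ with $\beta$ real, a point $s$ with $\operatorname{Re}s>0$ outside the spectrum of $\mathcal A+\hat\lambda\mathcal B_2\mathcal C_2$, and $v\ne0$ with $(I+\lambda G(s,\hat\lambda))v=0$. The vector $X=\lambda(sI-\mathcal A-\hat\lambda\mathcal B_2\mathcal C_2)^{-1}\mathcal B_1v$ satisfies
$$
\mathcal C_1X=v,\qquad(\mathcal A+\lambda\mathcal B_1\mathcal C_1+\hat\lambda\mathcal B_2\mathcal C_2)X=sX .
$$

Now put $\theta=2\pi/N$ and, with indices modulo $N$, take
$$
\hat a_{i,i\pm1}=\frac{\hat\lambda}{2-2\cos\theta},\qquad
a_{i,i\pm1}=\hat a_{i,i\pm1}\Big(1\mp\frac{\beta}{\hat\lambda}\tan\frac\pi N\Big).
$$
For large $N$ these weights are positive and the mismatch is $O(1/N)$. The vector $(e^{\jmath\theta i})_i$ is an eigenvector of $\hat L$ with eigenvalue $\hat\lambda$, and of $L$ with eigenvalue $\hat\lambda+\jmath\beta$. Thus $X_i(t)=e^{st+\jmath\theta i}X$ solves the network equations, with $y_i=e^{st+\jmath\theta i}v$. Its real or imaginary part is the required solution. ∎

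*Proof of Theorem 1.* We proceed in four steps.

1) *Protocol A.* By (4),
$$
y_i=b_i-[QU+(1-Q)V_i]\eta_i,\qquad b_i\doteq g_i+d_i-Q\hat d_i .
$$
Hence $\Lambda y_i=\Lambda b_i-\eta_i$, and
$$
\dot\eta=-(I+\varepsilon^{-1}L)\eta+\varepsilon^{-1}L\Lambda b .
$$
This system is Hurwitz. If $\omega=0$, then $b_i-y_d\to0$, so $L\Lambda b\to0$. Therefore $\eta\to0$ and $y_i-y_d\to0$.

For (b), take zero initial states, so that $g=0$. Since $I-U\Lambda$ vanishes on $\mathcal H$,
$$
y_i=U(\Lambda b_i-\eta_i)+(1-Q)\big[(I-U\Lambda)\hat d_i+(U-V_i)\eta_i\big]. \tag{9}
$$
With $\mu=\varepsilon(s+1)$ we have $\Lambda b-\eta=\mu(\mu I+L)^{-1}\Lambda b$. Both $\mu(\mu I+L)^{-1}$ and $\Pi(\mu I+L)^{-1}$ are bounded on $\operatorname{Re}\mu>0$.

On the imaginary axis, the transfer matrices from $\omega$ to $\hat d$, $b$ and $\eta$ are therefore $O(1/|s+1|)$, uniformly in $\varepsilon$. Also $|1-Q|\le n\varepsilon|s|$. Each term of (9) thus contributes $O(\varepsilon)$ to the norm from $\omega$ to $\Pi y$.

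2) *Synchronization under Protocol B.* For $x>0$ we have $|(1+\jmath x)^{-n}-1|\le nx$ and $|(1+\jmath x)^{-n}|\le1/x$. At $s=\jmath\nu$, compare the $l$-th term of (5) with $1$ if $2^l\varepsilon|\nu|\le1$, and with $0$ otherwise. Summing the two geometric series gives
$$
D(Q(\jmath\nu))\le\frac{2(n+1)}{k\max\{1,\varepsilon|\nu|\}}\le\frac{e^{-c}}{4|1+\jmath\varepsilon\nu|}. \tag{10}
$$
Put $\mu(s)=\varepsilon(1+\varepsilon s)$. On the imaginary axis, $\operatorname{Re}\mu/|\mu|=1/|1+\jmath\varepsilon\nu|$, so $(\mu,Q)\in\mathcal K$ there.

By (6), $y=b-Q\eta$ with $b\doteq g+d$, and
$$
M(s)\eta=Lb,\qquad M=\mu I+QL+(1-Q)\hat L .
$$
The state of this loop consists of $\eta$ and the states of the filters $Q$. A point with $\operatorname{Re}s\ge0$ is an eigenvalue exactly when $M(s)$ is singular. Since $\det M=\mu\det\tilde M$, Lemma 1 excludes eigenvalues on the imaginary axis.

The same is true with $L$ replaced by $\hat L+\vartheta(L-\hat L)$ for $\vartheta\in[0,1]$, because this does not increase the mismatch. At $\vartheta=0$ we have $M=\mu I+\hat L$, and the loop is Hurwitz. By continuity of the eigenvalues, it is Hurwitz at $\vartheta=1$. If $\omega=0$, then $Lb\to0$, so $\eta\to0$ and $y_i-y_d\to0$.

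3) *Disturbance attenuation under Protocol B.* For zero initial states,
$$
\Pi y=\tilde M^{-1}\Pi\big(\mu I+(1-Q)\hat L\big)d .
$$
By Lemma 1, $\tilde M^{-1}$ is bounded on the imaginary axis, uniformly in $\varepsilon$. On that axis $|\mu|\le\varepsilon|s+1|$ and $|1-Q|\le n2^k\varepsilon|s|$. The transfer matrix from $\omega$ to $d$ is $O(1/|s+1|)$, so the norm is $O(\varepsilon)$.

4) *The lower bound.* Fix a model with $\operatorname{rank}CB=r$. Choose $N\ge p+1$ with $\delta_N>0$, and distinct $\lambda_1,\dots,\lambda_p\in[e^{-\delta_N},e^{\delta_N}]$. By Lagrange interpolation, there are $\beta_1,\dots,\beta_p$ such that $f(0)=\sum_l\beta_lf(\lambda_l)$ for every polynomial $f$ of degree less than $p$.

For each $a\in\mathcal M$, form a star whose center has model $a$, has $E=I$, and receives nothing. The $N-1$ leaves have the fixed model and exchange weight $1$. Leaf $l\le p$ has sensing weight $\lambda_l$, and any further leaves have sensing weight $1$. These networks do not depend on the protocol.

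Take a protocol that synchronizes all admissible networks, and let $\gamma$ be the largest norm in (b) over these stars. Since $\sup_NN\delta_N=\infty$, the rings of Lemma 2 would be admissible for arbitrarily large sizes. Hence, for the fixed model, $\det(I+\lambda G(s,1))$ has degree at most $r$ in $\lambda$.

Choose $s_0\in[1,2]$ outside the spectra of the closed-loop stars and of $\mathcal A+\mathcal B_2\mathcal C_2$. The real matrix $G_0=G(s_0,1)$ has at most $r$ nonzero eigenvalues, counted with multiplicity. Thus $\dim\ker G_0^p\ge p-r$, and since $h>r$ there is a unit vector $v\in\mathcal H\cap\ker G_0^p$. For this vector,
$$
(I+\lambda G_0)^{-1}v=\sum_{l=0}^{p-1}(-\lambda G_0)^lv
$$
is a polynomial in $\lambda$. Consequently
$$
v=\sum_{l=1}^p\beta_l(I+\lambda_lG_0)^{-1}v. \tag{11}
$$
The inverses in (11) exist by the choice of $s_0$.

Write $v=\sum_aC_ax_a$ with $x_a\in\ker C_a^m$ and $\sum_a(2+\|A_a\|)\|x_a\|\le c_1$, where $c_1$ depends only on $\mathcal M$. In star $a$, apply the disturbance $e^{s_0t}(s_0I-A_a)x_a$ to the center. In the unique solution proportional to $e^{s_0t}$, the center has state $e^{s_0t}x_a$. Its local measurement, controller state, input and message are all zero.

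Leaf $l$ then satisfies $y_l=-\lambda_lG_0(y_l-y_{\rm center})$, so
$$
y_{\rm center}-y_l=e^{s_0t}(I+\lambda_lG_0)^{-1}C_ax_a .
$$
The value of a stable transfer matrix at $s_0$ is bounded by its $H_\infty$ norm. Therefore
$$
\|(I+\lambda_lG_0)^{-1}C_ax_a\|\le\gamma\,(2+\|A_a\|)\|x_a\| .
$$
Substitution in (11) gives $\gamma\ge\gamma_0:=\big(c_1\sum_l|\beta_l|\big)^{-1}$. As there are finitely many stars, (b) fails on at least one of them. ∎

**Remark 1.** As in [1], only the outputs are required to converge. For a non-minimum-phase agent, the cancellation in Step II may leave hidden unstable modes, as does the homogenization in [1]. If the agent has no invariant zeros in $\operatorname{Re}s\ge0$, the Smith form of $P_i$ over the stable rational functions shows that $K$ can be chosen stable.

**Remark 2.** If both graphs are undirected and connected, Protocol B tolerates mismatch $c$, rather than $c/N$, for every $N$. Indeed, on $\mathcal K$ the weights $w_{ij}$ are then symmetric and have positive real parts on all edges. The subspace $\mathbf 1^\perp$ is invariant under $M$, and $\operatorname{Re}x^*Mx>0$ for its nonzero vectors. Thus $\tilde M$ is invertible on $\mathcal K$, and steps 2 and 3 apply unchanged.

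**Remark 3.** The protocol of [1, Theorem 1] has $F_c=0$. For it, $G$ can be computed with the compensated agent replaced by its target model. Then $\det(I+G(s,1))$ is the ratio of the characteristic polynomials at $(\lambda,\hat\lambda)=(1,1)$ and $(0,1)$. The first is Hurwitz by the proof of that theorem, while the second contains the factor $\det(sI-A_d)$. If $A_d$ has an eigenvalue on the imaginary axis, the ratio is not identically one and Lemma 2 applies. For each admissible $\varepsilon$, that protocol thus loses synchronization on long rings with mismatch $O(1/N)$.

**Remark 4.** Lemma 2 uses unbounded weighted in-degrees, which the graph class of [1] allows. Large individual weights are not essential. Suppose that its hypothesis holds at $\hat\lambda=1$, and let $\beta$ and $\theta$ be as in its proof. Use unit weights, and let each agent sense and exchange with its $m=\lfloor(3/\theta^2)^{1/3}\rfloor$ nearest neighbors on each side. Let it also sense the next $\lfloor|\beta|/(\theta m)\rfloor$ agents on one suitably chosen side. The eigenvalues of $L$ and $\hat L$ at $(e^{\jmath\theta i})_i$ tend to $1+\jmath\beta$ and $1$, so the unstable zero persists for large $N$. Only a fraction $O(N^{-1/3})$ of the links then carry no message.

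## 4 Scale-free $H_\infty$ almost regulated output synchronization

Suppose that $N\delta_N\le c$ for all $N$. We modify Protocol B.

**Step I: choosing the internal model.** Let $s_1,\dots,s_q$ be the distinct imaginary-axis eigenvalues of $A_r$, and put
$$
Y(s)=\frac1{1+\varepsilon s}+\sum_{l=1}^q\frac1{s-s_l}.
$$

**Step II: designing precompensators.** Use Step II of Section 3, without $g_i$. Let $f$ be the real polynomial of degree less than $q$ that agrees with $(s+1)^{n+q-1}$ at every $s_l$. With $Q$ from (5), define
$$
Z=1-\frac{f(s)}{(s+1)^{n+q-1}},\qquad \bar Q=1-(1-Q)Z=Q+(1-Q)(1-Z).
$$
Then $\bar Q$ is stable, $\bar Q=O(s^{-n})$, and $\bar Q(s_l)=1$.

**Step III: designing the network protocol.**

> **Protocol C.** With minimal realizations of $Y$ and $\bar Q$, set
> $$\eta_i=\varepsilon^{-1}Y(\bar\zeta_i-\hat\zeta_i-\iota_i\xi_i),\qquad \xi_i=(1-\bar Q)\eta_i,\qquad y_i^o\doteq-\bar Q\eta_i .$$

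**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *If $\sup_NN\delta_N<\infty$ or $r=p$, then Problem 2 is solvable.*
2. *If $\sup_NN\delta_N=\infty$ and $r=0$, then no protocol meets even requirement (a) of Problem 2. This includes the case $C_i^m=I$.*

*In particular, for $p=1$, Problem 2 is solvable if and only if $\sup_NN\delta_N<\infty$ or every model has relative degree one.*

*Proof.* We proceed in three steps.

1) *A frequency-domain estimate.* The function $\mu=\varepsilon/Y$ is analytic in $\operatorname{Re}s\ge0$, has nonnegative real part there, and vanishes at each $s_l$. We show that $(\mu,\bar Q)\in\mathcal K$ on the imaginary axis for small $\varepsilon$. The constants in this step do not depend on the network. Put $\nu_0=\max\{4q,2\max_l|s_l|\}$ and let $\varepsilon\le1/(4q)$.

For $|\nu|\ge\nu_0$, the sum in $Y(\jmath\nu)$ is imaginary and has modulus at most $2q/|\nu|\le1/|1+\jmath\varepsilon\nu|$. Its sign agrees with that of the imaginary part of the first term. Hence
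$$
1\le|1+\jmath\varepsilon\nu|\,|Y|\le2,\qquad
\frac{\operatorname{Re}\mu}{|\mu|}=\frac{\operatorname{Re}Y}{|Y|}\ge\frac1{2|1+\jmath\varepsilon\nu|}.
$$
Moreover
$$
|\bar Q-Q|=O\Big(\frac{\min\{\varepsilon|\nu|,1\}}{|\nu|}\Big)=O\Big(\frac{\varepsilon}{|1+\jmath\varepsilon\nu|}\Big).
$$
With (10), this gives $(\mu,\bar Q)\in\mathcal K$ for small $\varepsilon$.

For $|\nu|\le\nu_0$, put $\Delta=\min_l|\jmath\nu-s_l|$. If $\Delta=0$, then $(\mu,\bar Q)=(0,1)\in\mathcal K$. Otherwise $\operatorname{Re}Y\ge1/(1+\nu_0^2)$ and $|Y|\le1+q/\Delta$. Thus $\operatorname{Re}\mu/|\mu|$ is at least a positive constant times $\Delta$, whereas $|1-\bar Q|=O(\varepsilon\Delta)$. Again $(\mu,\bar Q)\in\mathcal K$ for small $\varepsilon$.

This determines $\varepsilon^*$. In both frequency ranges, $|\mu|$ and $|1-\bar Q|$ are $O(\varepsilon|s+1|)$.

2) *Regulation and disturbance attenuation.* Write $y-\mathbf 1y_r=b-\bar Q\eta$, where $b\doteq d-\mathbf 1y_r$. With $M=\mu I+\bar QL+(1-\bar Q)\hat L$, the loop is
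$$
(M+J)\eta=(L+J)b .
$$
Its eigenvalues in $\operatorname{Re}s\ge0$ are the zeros of $\det(M+J)$. There are none if $L=\hat L$. Lemma 1 and the homotopy in the proof of Theorem 1 show that the loop is Hurwitz.

The transfer matrix from $b$ to $y-\mathbf 1y_r$ is
$$
(M+J)^{-1}\big[\mu I+(1-\bar Q)(\hat L+J)\big].
$$
It vanishes at each $s_l$. By Assumption 2, $y_r$ is a combination of the signals $e^{s_lt}$ and decaying terms, so (a) follows. By Lemma 1 and step 1, this matrix is $O(\varepsilon|s+1|)$ on the imaginary axis, which gives (b).

If $r=p$, take $\bar Q=1$ instead, so that no message is sent. In this case $(s+1)^{-1}I$ is attainable and $\dot\eta_i+\eta_i$ is available to the agent, so $y_i^o\doteq-\eta_i$ can be implemented. The matrix $M+J=\mu I+L+J$ has bounded inverse on $\operatorname{Re}\mu\ge0$. The same conclusions follow for any mismatch.

3) *Impossibility.* Suppose that a protocol meets (a). Let all agents be roots and share a model with $CB=0$. Lemma 2 gives $\det(I+\lambda G(s,\hat\lambda))\equiv1$ for every $\hat\lambda>0$. By rationality, this also holds at $\hat\lambda=0$.

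If all agents start in the same state, then $\hat\zeta_i=0$ and $\bar\zeta_i=y_i-y_r$. Taking $y_r=0$ shows that $\mathcal C_1e^{(\mathcal A+\mathcal B_1\mathcal C_1)t}\to0$. Hence
$$
S(s)=(I+G(s,0))^{-1}=I+\mathcal C_1(sI-\mathcal A-\mathcal B_1\mathcal C_1)^{-1}\mathcal B_1
$$
is stable. From zero agent and controller states, $y_i-y_r=-Sy_r$.

By observability, the exosystem has a complex output $e^{s_1t}v$ with $v\ne0$. Tracking its real and imaginary parts requires $S(s_1)v=0$. This contradicts $\det S\equiv1$. ∎

**Remark 5.** Theorem 2 leaves open the case $0<r<p$ with $N\delta_N$ unbounded. Its design does not cover polynomially growing references.

## 5 Examples

In this section the tolerance is any constant $\delta_N\equiv\delta>0$.

**Case 1.** Consider the single model
$$
\dot x_1=x_2,\quad\dot x_2=u,\quad\dot x_3=-x_3+\omega,\qquad y=x_1+x_3,\qquad z=(x_1,x_2).
$$
Here $h=1$ and $r=0$. With matched weights, [1] achieves arbitrary accuracy. With tolerance $\delta$, Lemma 2 forces $G\equiv0$ for every synchronizing protocol. In a two-agent chain, the transfer function from the leader's disturbance to the output difference is then $1/(s+1)$. The $H_\infty$ norm is at least $1$.

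**Case 2.** Add to Case 1 a decoupled integrator $\dot x_4=u'$, measured locally and used as a second output. Now $h=r=1$, and any mismatch can be tolerated. Protocol A applies with
$$
U=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1&1\end{pmatrix},\qquad V=\begin{pmatrix}0\\1\end{pmatrix}.
$$
The second output carries the small signal $-(1-Q)\eta_i$ through the sensing graph. It acts as a message whose weights are automatically correct.

**Case 3.** Let $\mathcal M$ contain the model of Case 2 and a copy with its two outputs interchanged. Each model alone tolerates any mismatch. Together they have $h=2$ and $r=1$, so Problem 1 is unsolvable for every $\delta>0$.

**Case 4.** The models in the simulations of [1] have $C_i^m=I$ and include a triple integrator, so $h=r=0$. Problem 1 is solvable for every $\delta$. Under Assumption 2, Problem 2 is unsolvable for every $\delta>0$.
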